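\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\tr}{{\mathsf T}}
\newcommand{\mK}{{\mathsf K}}
\newcommand{\cl}{{\mathrm{cl}}}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Hinf}{\mathcal H_\infty}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}

\title{Where the Components Go: Homology of $\Hinf$-Constrained Controller Sets across Controller Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
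\maketitle

\begin{abstract}
The static output feedback gains that meet an $\Hinf$ bound can form many components, while the controllers of the plant order $n$ form at most two. This paper asks what becomes of the other components. For a continuous-time plant and a feasible strict $\Hinf$ bound, we show that the total mod~2 Betti number of the set of controllers of order $q$ is nondecreasing in $q$ and exactly constant for $q\ge n$. Beyond the plant order, extra states only move holes to higher dimensions, by an explicit rule. The same monotonicity and saturation hold for strict sublevel sets of linear quadratic Gaussian (LQG) control. For proper controllers, we further show that the full-order $\Hinf$-constrained set is homotopy equivalent to $\mathrm O(n)$ or to $\mathrm{SO}(n)$, or else is simply connected. In the last case, its homotopy groups can contain those of the double suspension of any finite complex. Deciding whether the set is simply connected is NP-hard, and so is deciding whether an $\Hinf$ controller of order $n-2$ exists.
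\end{abstract}

\section{Introduction}

Policy search moves a controller through a feasible set in small steps, so the shape of this set limits what the search can do \cite{fazel,survey}. Under state feedback the feasible set is path-connected, also in the presence of an $\Hinf$ constraint \cite{pai}. Under static output feedback or structural constraints it can have many components \cite{bu,feng}.

Dynamical controllers appear to repair this. Zheng, Tang and Li \cite{ztl} proved that the strictly proper stabilizing controllers of full order form at most two components. Hu and Zheng \cite{hz} obtained the same bound under an $\Hinf$ constraint and for strict LQG sublevel sets. Later work studied the quotient by similarity transformations \cite{km} and excluded spurious local minima in full-order LQG control \cite{zt}. Recently, Lee \cite{lee} identified contractibility as the condition under which a nonempty open semialgebraic design set can be converted exactly into a linear matrix inequality (LMI), and determined the homotopy types of several examples. To our knowledge, the higher homology of the sets in \cite{ztl,hz}, and its dependence on the controller order, have not been studied.

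In this paper, we ask where the components of the low-order sets go when the order is raised. Our main result is that raising the order never lowers the total mod~2 Betti number, which counts components and holes of all dimensions together. This number saturates at the plant order $n$. From then on, the reduced homology splits into $n$ fixed summands, and each additional state moves the $k$th summand up by $k$ dimensions. The monotonicity is a short application of Smith theory. For the saturation, we extend the homological form of Miller's splitting of Stiefel manifolds \cite{miller} to factorizations of matrices whose rank varies.

We then return to the set of proper full-order controllers in \cite{hz}. Its components and its fundamental group are determined by $n$ and the least feasible order. From dimension two on, any finite complex can appear after two suspensions. The same construction shows that it is NP-hard to save just two states in $\Hinf$ synthesis. The closest hardness results that we know concern static controllers \cite{ahmadi,lofberg} and $\Hinf$ model reduction to about a quarter of the original order \cite{ghane}.

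Section~\ref{sec:prelim} states the problem. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:full} treats the full-order set. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}. The appendices contain the proofs for Section~\ref{sec:full}.

\emph{Notations:} We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\mathrm{Gr}_k$ for the Grassmannian of $k$-dimensional subspaces of $\R^n$, and $\mathrm{St}_{k,q}=\{V\in\R^{q\times k}\mid V^\tr V=I\}$. The symbol $\simeq$ means homotopy equivalence, and $\Sigma$ is suspension. Homology has coefficients in $\mathbb Z/2$. For a space or pair $M$, we put $\mathsf p(M;t)=\sum_i\dim H_i(M)\,t^i$ and $\beta(M)=\mathsf p(M;1)$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Controllers of arbitrary order with $\Hinf$ constraints}

The plant and the controller are
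\begin{equation}\label{eq:plant}
\begin{aligned}
\dot x&=Ax+B_1w+B_2u, &\qquad \dot\xi&=A_\mK\xi+B_\mK y,\\
z&=C_1x+D_{11}w+D_{12}u, & u&=C_\mK\xi+D_\mK y,\\
y&=C_2x+D_{21}w,
\end{aligned}
\end{equation}
with $x\in\R^n$, $n\ge1$, and $\xi\in\R^q$, $q\ge0$. The closed-loop transfer function $\mathbf T_{zw}$ has the realization
\[
\bmat{A_\cl&B_\cl\\C_\cl&D_\cl}=
\left[\begin{array}{cc|c}
A+B_2D_\mK C_2&B_2C_\mK&B_1+B_2D_\mK D_{21}\\
B_\mK C_2&A_\mK&B_\mK D_{21}\\\hline
C_1+D_{12}D_\mK C_2&D_{12}C_\mK&D_{11}+D_{12}D_\mK D_{21}
\end{array}\right].
\]
Let $\K_\gamma^q$ be the open set of all $\mK=(A_\mK,B_\mK,C_\mK,D_\mK)$ of order $q$ such that $A_\cl$ is Hurwitz and $\|\mathbf T_{zw}\|_\infty<\gamma$. The set studied in \cite{hz} is $\K_\gamma^n$.

\begin{assumption}\label{as}
The level $\gamma$ is feasible, that is, $\K_\gamma^n\neq\emptyset$.
\end{assumption}

By the bounded real lemma, $\mK\in\K_\gamma^q$ if and only if some $P\succ0$ satisfies
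\begin{equation}\label{eq:brl}
\bmat{A_\cl^\tr P+PA_\cl&PB_\cl&C_\cl^\tr\\B_\cl^\tr P&-\gamma I&D_\cl^\tr\\C_\cl&D_\cl&-\gamma I}\prec0 .
\end{equation}
We then say that $P$ \emph{certifies} $\mK$.

\subsection{Semialgebraic sets}

By \eqref{eq:brl}, $\K_\gamma^q$ is semialgebraic, so $\beta(\K_\gamma^q)$ is finite. Besides triangulability, we use three standard facts. The first two follow from Hardt triviality and from the triangulation of functions \cite{coste}. In both, $\rho$ is a continuous semialgebraic function on a semialgebraic set $M$.
\begin{itemize}
\item[(S1)] For large $c$, a semialgebraic pair $(M,M')$ deformation retracts onto its intersection with $\{\rho\le c\}$.
\item[(S2)] If $M$ is compact and $\rho\ge0$, then $\{\rho<\epsilon\}$ deformation retracts onto $\{\rho=0\}$ for all small $\epsilon>0$.
\item[(S3)] The mod~2 Borel--Moore homology $H^{\rm BM}_*$ of a locally closed semialgebraic set is computed by semialgebraic chains \cite[Appendix]{mp}. A $j$-chain is a closed semialgebraic subset of dimension at most $j$, taken modulo sets of lower dimension. Its push-forward under a proper continuous semialgebraic map is the closure of the set of points with a finite and odd number of preimages in the chain. Push-forward commutes with the boundary $\partial$. For a compact pair, $H_*(M,M')=H_*^{\rm BM}(M\setminus M')$.
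\end{itemize}

\subsection{Problem statement}

We want to know how the homology of $\K_\gamma^q$ depends on $q$, and which shapes the full-order set can take. In particular, the bound of two components in \cite{hz} leaves open whether full order simplifies the feasible set or only hides its complexity in higher dimensions.

\section{Homology of $\K_\gamma^q$}\label{sec:main}

We begin with an observation about the reflection of one controller state, which is the map used in \cite{ztl,hz} to join the two components.

\begin{lemma}\label{lem:smith}
For every $q\ge0$, the integer $\beta(\K_\gamma^{q+1})-\beta(\K_\gamma^q)$ is nonnegative and even.
\end{lemma}

\begin{proof}
Let $T=\diag(I_q,-1)$. The map $\mK\mapsto(TA_\mK T,TB_\mK,C_\mK T,D_\mK)$ is a smooth involution of $\K_\gamma^{q+1}$. Its fixed points are the controllers whose last state is decoupled from $y$, from $u$ and from the other states. The fixed set is therefore $\K_\gamma^q\times(-\infty,0)$. For a smooth involution of a manifold $M$ with $\beta(M)<\infty$ and fixed set $M'$, the theorems of Smith and Floyd give $\beta(M')\le\beta(M)$ and $\beta(M')\equiv\beta(M)\pmod 2$ \cite[Ch.~III]{bredon}.
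\end{proof}

\begin{example}\label{ex:static}
Let the map from $u$ to $y$ be a minimal realization of $(s^2+s+5)/(s^3-6)$, with any performance channel. The feedback $u=-gy$ gives the characteristic polynomial $s^3+gs^2+gs+5g-6$. This is Hurwitz exactly for $g\in(6/5,2)\cup(3,\infty)$. For large $\gamma$, the set $\K_\gamma^0$ meets both intervals. Then $\beta(\K_\gamma^q)\ge2$ for every $q$, and no controller order makes the feasible set contractible.
\end{example}

\subsection{Main results}

Lemma~\ref{lem:smith} would allow the topology to keep growing with $q$. Our main result says that the growth stops at the plant order, and describes what happens afterwards.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there are polynomials $Q_1,\dots,Q_n$ with nonnegative integer coefficients, depending only on the plant and on $\gamma$, such that
\begin{equation}\label{eq:main}
\mathsf p(\K_\gamma^{n+d};t)=1+\sum_{k=1}^n t^{kd}\,Q_k(t)\qquad\text{for all } d\ge0 .
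\end{equation}
Moreover,
\begin{equation}\label{eq:chain}
\beta(\K_\gamma^0)\le\beta(\K_\gamma^1)\le\dots\le\beta(\K_\gamma^n)=\beta(\K_\gamma^{n+1})=\beta(\K_\gamma^{n+2})=\cdots.
\end{equation}
\end{theorem}

We first describe the polynomials and the idea of the proof. Let $\mathcal Y$ be the set of $Y\in\mathbb S^n$ such that
\begin{equation}\label{eq:Y}
\mathsf M(Y):=\bmat{A^\tr Y+YA&YB_1&C_1^\tr\\B_1^\tr Y&-\gamma I&D_{11}^\tr\\C_1&D_{11}&-\gamma I}
\quad\text{is negative definite on }\ker\bmat{C_2&D_{21}&0}.
\end{equation}
Define $\mathcal X$ in the same way, with $(A^\tr,C_1^\tr,B_1^\tr,D_{11}^\tr,B_2^\tr,D_{12}^\tr)$ in place of $(A,B_1,C_1,D_{11},C_2,D_{21})$. Both sets are open and convex. Put
\begin{equation}\label{eq:F}
\F=\Big\{f=(X,Y)\in\mathcal X\times\mathcal Y\ \Big|\ \bmat{X&I\\I&Y}\succeq0\Big\},\qquad Z(f)=Y-X^{-1}\succeq0 .
\end{equation}
The coupling inequality is not strict here, unlike in \cite{hz}. The points where $Z$ is singular carry the controllers of reduced order. We introduce two families of sets:
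\begin{equation}\label{eq:GD}
\begin{aligned}
\G^q&=\{(f,G)\in\F\times\R^{q\times n}\mid G^\tr G=Z(f)\},\\
\mathcal D_k&=\{(f,L)\in\F\times\mathrm{Gr}_k\mid L\cap\ker Z(f)\ne0\}.
\end{aligned}
\end{equation}
The polynomials in Theorem~\ref{thm:main} are
\begin{equation}\label{eq:Q}
Q_k(t)=t^{k(k-1)/2}\;\mathsf p(\F\times\mathrm{Gr}_k,\mathcal D_k;t).
\end{equation}

We will see that $\K_\gamma^q\simeq\G^q$. The fibers of $\G^q\to\F$ are Stiefel manifolds, which partly collapse where $Z$ loses rank. We filter $\G^q$ by the rank of the difference between $G$ and the symmetric square root of $Z(f)$. The $k$th layer is a vector bundle whose base does not depend on $q$. A parity argument then shows that no homology cancels between the layers.

\subsection{Detailed proof of Theorem~\ref{thm:main}}

\begin{proposition}\label{prop:gram}
For every $q\ge0$, we have $\K_\gamma^q\simeq\G^q$.
\end{proposition}

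\begin{proof}
If an open subset of $\R^a\times\R^b$ has convex fibers over $\R^a$, then it is homotopy equivalent to its projection (see, e.g., \cite[Lemma~5.1]{lee}). Indeed, a partition of unity gives a continuous section, and each fiber contracts linearly to it. The set of pairs $(\mK,P)$ such that $P$ certifies $\mK$ is open, and it is convex in each variable separately. Projecting in both directions gives $\K_\gamma^q\simeq\mathcal P^q$, where $\mathcal P^q$ is the set of matrices that certify some controller of order $q$.

Every $P\succ0$ of size $n+q$ can be written uniquely as
\begin{equation}\label{eq:P}
P=\bmat{Y&G^\tr R^{1/2}\\R^{1/2}G&R},\qquad R\succ0,\quad X:=(Y-G^\tr G)^{-1}\succ0 ,
\end{equation}
and $X$ is the leading block of $P^{-1}$. By the elimination of $\mK$ from \eqref{eq:brl} in \cite[Sec.~4]{ga}, we have $P\in\mathcal P^q$ if and only if $X\in\mathcal X$ and $Y\in\mathcal Y$. Thus $\mathcal P^q$ is homeomorphic to the product of $\G^q$ and the convex set $\{R\succ0\}$.
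\end{proof}

The next result is the core of the proof. It does not use convexity.

\begin{proposition}\label{prop:split}
Let $\F$ be any locally closed semialgebraic set, and let $Z$ be a continuous semialgebraic map from $\F$ to the positive semidefinite matrices in $\mathbb S^n$. Define $\G^q$ and $\mathcal D_k$ by \eqref{eq:GD}. For $d\ge0$ and $m_k=kd+k(k-1)/2$,
\[
H_i(\G^{n+d})\cong\bigoplus_{k=0}^nH_{i-m_k}(\F\times\mathrm{Gr}_k,\mathcal D_k).
\]
\end{proposition}

\begin{proof}
A locally closed semialgebraic set carries a continuous semialgebraic function with compact sublevel sets. Applying (S1) to its pull-backs, we may assume that $\F$ is compact. Put $q=n+d$, $S=Z(f)^{1/2}$, $J=\bmat{I_n&0}^\tr\in\R^{q\times n}$ and $\mathcal B_k=\F\times\mathrm{Gr}_k$.

\emph{Step 1: the filtration.} Define the compact semialgebraic sets
\begin{align*}
\mathcal M_k&=\{(f,G)\in\G^q\mid\rank(G-JS)\le k\},\\
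\mathcal E_k&=\{(f,L,U)\in\mathcal B_k\times\mathrm{St}_{n,q}\mid U=J\text{ on }L^\perp\},
\end{align*}
so that $\mathcal M_{-1}=\emptyset$ and $\mathcal M_n=\G^q$. For $(f,L,U)\in\mathcal E_k$, the restriction of $U$ to $L$ is an arbitrary isometry $(U_1,U_2):L\to L\oplus\R^d$. Hence the projection $\pi:\mathcal E_k\to\mathcal B_k$ is a semialgebraic fiber bundle. Its fiber is the closed manifold $\mathrm{St}_{k,k+d}$, of dimension $m_k$.

Since $\im(U-J)^\tr\subseteq L$, the formula $\psi(f,L,U)=(f,US)$ defines a map $\psi:\mathcal E_k\to\mathcal M_k$. For the same reason, the preimage of $\mathcal M_k\setminus\mathcal M_{k-1}$ is
\[
\mathcal E_k^\circ=\{(f,L,U)\in\mathcal E_k\mid(f,L)\notin\mathcal D_k,\ \rank(U-J)=k\}.
\]

\emph{Step 2: $\psi$ maps $\mathcal E_k^\circ$ homeomorphically onto $\mathcal M_k\setminus\mathcal M_{k-1}$.} Let $(f,G)\in\G^q$ be such that $\Gamma=G-JS$ has rank $k$. From $|Gx|=|Sx|$ we get
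\[
|\Gamma x|^2=-2\langle Sx,J^\tr\Gamma x\rangle\qquad(x\in\R^n).
\]
So $\ker J^\tr\Gamma=\ker\Gamma$, and $L:=\im J^\tr\Gamma$ has dimension $k$. For $y\in L^\perp$ we have $\langle Gx,Jy\rangle=\langle Sx,y\rangle$, and hence $|Gx+Jy|=|Sx+y|$. Therefore $Sx+y\mapsto Gx+Jy$ is a well-defined isometry on $\im S+L^\perp$. Extend it to some $U\in\mathrm{St}_{n,q}$. Then $(f,L,U)\in\mathcal E_k$ and $\psi(f,L,U)=(f,G)$.

Now let $(f,L',U')$ be any preimage of $(f,G)$. For $y\in L'^\perp$ and all $x$,
\[
\langle(U'-J)x,Jy\rangle=\langle U'x,U'y\rangle-\langle x,y\rangle=0 .
\]
Thus $L=\im J^\tr(U'-J)S\subseteq L'$, which gives $L'=L$. By Step~1 we have $L\cap\ker S=0$, that is, $\im S+L^\perp=\R^n$. This forces $U'=U$. So the restriction of $\psi$ is bijective. It is a homeomorphism, being the restriction of a closed map to a full preimage.

\emph{Step 3: the homology of a layer.} The equation $U_1x=x$ forces $U_2x=0$. Hence $\rank(U-J)=k$ if and only if $I-U_1$ is invertible. In this case, use the Cayley coordinates
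\[
V_1=(I+U_1)(I-U_1)^{-1},\qquad V_2=U_2(I-U_1)^{-1}.
\]
The isometry condition becomes $V_1+V_1^\tr=2V_2^\tr V_2$. Every solution of this equation has $V_1+I$ invertible and comes from $U_1=(V_1-I)(V_1+I)^{-1}$, $U_2=2V_2(V_1+I)^{-1}$. So the skew part of $V_1$ and the map $V_2:L\to\R^d$ are free coordinates. They make $\mathcal E_k^\circ$ a vector bundle of rank $m_k$ over $\mathcal B_k\setminus\mathcal D_k$. By Step~2, (S3) and the mod~2 Thom isomorphism,
\begin{equation}\label{eq:thom}
H_{i-m_k}(\mathcal B_k,\mathcal D_k)\cong H_i^{\rm BM}(\mathcal E_k^\circ)\cong H_i(\mathcal M_k,\mathcal M_{k-1}).
\end{equation}
This isomorphism sends a chain $c$ with $\partial c\subseteq\mathcal D_k$ to $\psi_*(\pi^{-1}c)$.

\emph{Step 4: the layers do not cancel.} We claim that $\psi_*(\pi^{-1}c)$ is an absolute cycle. The fibers of $\pi$ are closed manifolds, so
\[
\partial\,\psi_*(\pi^{-1}c)=\psi_*(\pi^{-1}\partial c).
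\]
For each $(f,L)\in\partial c$, choose a unit vector $\ell\in L\cap\ker S$; no continuity is needed. The map $U\mapsto U(I-2\ell\ell^\tr)$ is an involution of $\pi^{-1}(f,L)$ without fixed points, and it leaves $US$ unchanged. Every finite fiber of $\psi$ on $\pi^{-1}\partial c$ therefore has an even number of points. By (S3) the push-forward is zero, which proves the claim.

It follows that $H_i(\mathcal M_k)\to H_i(\mathcal M_k,\mathcal M_{k-1})$ is onto for all $i$. The long exact sequence of the pair gives $H_i(\mathcal M_k)\cong H_i(\mathcal M_{k-1})\oplus H_i(\mathcal M_k,\mathcal M_{k-1})$. Induction on $k$ and \eqref{eq:thom} finish the proof.
\end{proof}

\begin{remark}
If $\F$ is a point and $Z=I$, Proposition~\ref{prop:split} is the mod~2 homological form of Miller's theorem. The rank filtration and the description of its layers as vector bundles come from that setting \cite{miller,schwede}. The additional work here is to let the rank of $Z$ drop. This produces the sets $\mathcal D_k$ and the boundary terms removed in Step~4.
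\end{remark}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:} The set $\F$ in \eqref{eq:F} is nonempty, locally closed and convex, and $\mathcal D_0=\emptyset$. So the term $k=0$ in Proposition~\ref{prop:split} is the homology of a point. Propositions~\ref{prop:gram} and~\ref{prop:split} give \eqref{eq:main} with the polynomials \eqref{eq:Q}. Setting $t=1$ and using Lemma~\ref{lem:smith} gives \eqref{eq:chain}. \hfill$\square$

\subsection{Implications for policy search and convexification}

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold, and let $0\le p\le q$.
\begin{enumerate}
\item If $q\ge n$, the reduced mod~2 homology of $\K_\gamma^q$ vanishes in all degrees below $q-n$.
\item If $\K_\gamma^p$ has $c$ components, then every smooth function on $\K_\gamma^q$ with compact sublevel sets and nondegenerate critical points has at least $c$ critical points.
\item If $\K_\gamma^q$ is contractible, then $\K_\gamma^p$ is nonempty and path-connected. In particular, a static gain meets the bound.
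\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from \eqref{eq:main}, and the second from \eqref{eq:chain} and the Morse inequalities. In the third, Lemma~\ref{lem:smith} shows that $\beta(\K_\gamma^p)$ is odd and at most one.
\end{proof}

Overparameterization thus clears the low dimensions, but it does not lower the Morse bound on the number of critical points of a barrier-regularized cost. These critical points need not be local minima. The third statement shows that, whenever a dynamical controller is needed, no order admits an exact LMI reformulation in the sense of \cite{lee}.

\subsection{Strictly proper controllers and LQG sublevel sets}\label{sec:lqg}

\begin{corollary}\label{cor:lqg}
The relations \eqref{eq:chain} also hold for the sets $\tilde\K_\gamma^q=\{\mK\in\K_\gamma^q\mid D_\mK=0\}$. If $D_{11}=0$, they also hold for the sets of stabilizing controllers of order $q$ with $D_\mK=0$ and $\|\mathbf T_{zw}\|_2^2<\gamma$, which include the strict LQG sublevel sets.
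\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:smith} is unchanged. In the $\mathcal H_2$ case, replace \eqref{eq:brl} by
\[
\bmat{A_\cl^\tr P+PA_\cl&PB_\cl\\B_\cl^\tr P&-I}\prec0,\qquad \operatorname{Tr}(C_\cl P^{-1}C_\cl^\tr)<\gamma .
\]
In both cases the conditions are open and separately convex, so the controller set is homotopy equivalent to its set $\mathcal P^q$ of certificates.

We claim that membership of \eqref{eq:P} in $\mathcal P^q$ depends only on $(X,Y)$, and not on $q$, $G$ or $R$. Fix a matrix $G_0$ of full row rank with $G_0^\tr G_0=Y-X^{-1}$. A change of controller coordinates brings $P$ to the form $\diag(P_0,I)$ with $P_0=\left[\begin{smallmatrix}Y&G_0^\tr\\G_0&I\end{smallmatrix}\right]$. If $\diag(P_0,I)$ certifies a controller, then $P_0$ certifies the controller obtained by deleting the states of the second block. Indeed, we pass to a principal submatrix, and the trace does not increase. Conversely, we may append decoupled states with dynamics $-I$. This proves the claim.

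Let $\F$ be the set of pairs $(X,Y)$ that occur. It is semialgebraic. It is also relatively open in the closed set defined by the coupling inequality, as one sees by taking $G=(Y-X^{-1})^{1/2}$ and $R=I_n$. We again have $\mathcal P^q\simeq\G^q$, and Proposition~\ref{prop:split} applies.
\end{proof}

\section{The Full-Order Set Revisited}\label{sec:full}

By Theorem~\ref{thm:main}, the total Betti number is largest at full order. We now ask which shapes $\K_\gamma^n$ can have. In this section $D_\mK$ is unrestricted. Let $r$ be the least $q$ with $\K_\gamma^q\ne\emptyset$. By Proposition~\ref{prop:gram}, $r$ is the least rank of $Z$ on $\F$.

\begin{theorem}\label{thm:tri}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item If $r=n$, then $\K_\gamma^n\simeq\mathrm O(n)$.
\item If $r=n-1$, then $\K_\gamma^n\simeq\mathrm{SO}(n)$.
\item If $r\le n-2$, then $\K_\gamma^n$ is simply connected.
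\end{enumerate}
\end{theorem}

The first case reflects the factor $\mathrm{GL}_n$ in the change of variables of \cite{hz}; compare \cite[Sec.~I.5]{lee}. In the third case, all remaining holes have dimension at least two, and they can be very complicated. Call a plant \emph{regular} if $D_{12}$ has full column rank, $D_{21}$ has full row rank, and the channels $u\to z$ and $w\to y$ have no invariant zeros on the imaginary axis.

\begin{theorem}\label{thm:univ}
For every nonempty finite simplicial complex $\Delta$, there is a regular plant of some order $n\ge4$ with the following property. For $\gamma=1$ and $j=0,1,2$, the set $\K_\gamma^{n-2+j}$ is homotopy equivalent to a fiber bundle over $\mathrm{St}_{n-2,\,n-2+j}$ that has a section and whose fiber is homotopy equivalent to $\Sigma^j\Delta$. In particular,
\[
\K_1^{n-2}\simeq\mathrm O(n-2)\times\Delta,\qquad
\pi_i(\K_1^n)\cong\pi_i(\mathrm{St}_{n-2,n})\oplus\pi_i(\Sigma^2\Delta)\quad(i\ge2).
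\]
\end{theorem}

The line between the last two cases of Theorem~\ref{thm:tri} is also hard to locate.

\begin{theorem}\label{thm:np}
Given a plant with rational data, it is NP-hard to decide whether $\K_1^{n-2}\neq\emptyset$, and NP-hard to decide whether $\K_1^n$ is simply connected. Both statements hold for regular plants for which $\K_1^n$ is known to be nonempty and path-connected. The numbers of inputs and outputs are not fixed and grow linearly with $n$.
\end{theorem}

The last two theorems rest on the following lemma. It says that $\mathcal X$ and $\mathcal Y$ can be prescribed independently, although they come from one plant.

\begin{lemma}\label{lem:real}
For any $A_x,A_y\in\R^{n\times n}$ and $Q_x,Q_y\in\mathbb S^n$, there is a regular plant of order $n$ such that, at $\gamma=1$,
\begin{align*}
\mathcal X&=\{X\mid X^2+A_xX+XA_x^\tr+Q_x\prec0\},\\
\mathcal Y&=\{Y\mid Y^2+A_y^\tr Y+YA_y+Q_y\prec0\}.
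\end{align*}
For rational data, the plant is rational and computable in polynomial time.
\end{lemma}

\begin{proof}
Define $B_0,B_2\in\R^{n\times2n}$ and $C_0,C_2\in\R^{2n\times n}$ by
\[
\Pi=\bmat{Q_x-I&A_x-A_y\\(A_x-A_y)^\tr&I-Q_y},\qquad
\bmat{B_0\\C_2^\tr}=\frac{\Pi+I}2,\qquad\bmat{B_2\\C_0^\tr}=\frac{\Pi-I}2 .
\]
The identity $(\Pi+I)^2-(\Pi-I)^2=4\Pi$ gives
\[
B_0B_0^\tr-B_2B_2^\tr=Q_x-I,\quad B_0C_2-B_2C_0=A_x-A_y,\quad C_2^\tr C_2-C_0^\tr C_0=I-Q_y .
\]
Put $A=A_y+B_0C_2=A_x+B_2C_0$, $D_{11}=0$, and
\[
B_1=\bmat{I_n&B_0},\quad C_1=\bmat{I_n\\C_0},\quad D_{21}=D_{12}^\tr=\bmat{0&I_{2n}}.
\]
The identity blocks exclude invariant zeros, so the plant is regular. The kernel in \eqref{eq:Y} consists of the vectors $(x,w,z)$ with $w=(w_1,-C_2x)$. Maximizing the quadratic form of $\mathsf M(Y)$ over $w_1$ and $z$ gives
\[
x^\tr\big(Y^2+A_y^\tr Y+YA_y+I+C_0^\tr C_0-C_2^\tr C_2\big)x ,
\]
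which is the stated description of $\mathcal Y$. The transposed computation gives $\mathcal X$.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
The first-order example of \cite{hz} has $D_{11}=0$ and all other plant coefficients equal to one. Its strictly proper feasible set has two components. The plant is unstable, so $\tilde\K_\gamma^0=\emptyset$, and $Z>0$ on the set $\F$ of Section~\ref{sec:lqg}. This set is then a projection of the convex LMI set in \cite{hz}. For every feasible $\gamma$ and every $q\ge1$, we obtain $\tilde\K_\gamma^q\simeq\F\times S^{q-1}\simeq S^{q-1}$. The two components are a $0$-sphere, which becomes a circle at order two and a $2$-sphere at order three.
\end{example}

\begin{example}
Use Lemma~\ref{lem:real} with $\mathcal X=\mathcal Y=\{X\mid(X-3I)^2\prec I\}$. Then $Z\succ0$ on $\F=\mathcal X\times\mathcal Y$, so $\beta(\K_1^{n-1})=0$ and $\beta(\K_1^n)=\beta(\mathrm O(n))=2^n$. The saturation order in \eqref{eq:chain} cannot be lowered.
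\end{example}

\begin{example}
In Appendix~\ref{app:graph}, take the graph with $m$ disjoint edges and $\kappa=m$. The set $\Delta_\kappa$ consists of $2^m$ disjoint convex pieces, one for each choice of a vertex on every edge. For small $\epsilon$, the resulting plant has order $n=4m+2$, and $\K_1^n$ is simply connected. Since $\pi_2(\mathrm{St}_{n-2,n})=\mathbb Z$, the group $\pi_2(\K_1^n)$ is free abelian of rank $2^m$. A connected full-order set can thus have exponentially many two-dimensional holes.
\end{example}

\section{Conclusions}\label{sec:concl}

Raising the controller order merges components, but it never lowers the total mod~2 Betti number of the $\Hinf$-constrained set, and beyond the plant order it only shifts homology (Theorem~\ref{thm:main}). The set of proper full-order controllers is simple in dimensions zero and one (Theorem~\ref{thm:tri}) and can be arbitrarily complicated above them (Theorem~\ref{thm:univ}). Saving two states is already NP-hard (Theorem~\ref{thm:np}). We do not know whether the last two results persist for a fixed number of inputs and outputs.

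\appendices

\section{Proof of Theorem~\ref{thm:tri}}

\begin{lemma}\label{lem:W}
The set $\mathcal W=\{f\in\F\mid\det Z(f)=0\}$ is empty or contractible.
\end{lemma}

\begin{proof}
We first show that every nonempty compact subset of $\mathcal Y$ has a lower bound in $\mathcal Y$ for the order $\preceq$. By Finsler's lemma and compactness, there is one $\mu$ such that
\[
\mathsf M(Y)-\mu\bmat{C_2&D_{21}&0}^\tr\bmat{C_2&D_{21}&0}\prec0
\]
on the subset. Any solution of this inequality lies in $\mathcal Y$. A Schur complement turns it into $\hat A^\tr Y+Y\hat A+Y\hat RY+\hat Q\prec0$ with $\hat R\succeq0$. For small $\epsilon>0$, the subset also satisfies the stronger inequality
\[
\hat A^\tr Y+Y\hat A+Y(\hat R+\epsilon I)Y+\hat Q+\epsilon I\preceq0 .
\]
A solvable Riccati inequality of this form with a positive definite quadratic coefficient has a least symmetric solution (apply \cite[Thm.~9.1.1]{lr} to $-Y$). This solution is the required lower bound. The same argument applies to $\mathcal X$.

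Let $\lambda(f)$ be the least eigenvalue of $\left[\begin{smallmatrix}X&I\\I&Y\end{smallmatrix}\right]$. It is concave and monotone on $\mathcal X\times\mathcal Y$, and $\mathcal W$ is its zero set. Suppose $\mathcal W\ne\emptyset$. By openness, there is $f_+\in\mathcal X\times\mathcal Y$ with $\lambda(f_+)>0$. If $\lambda(f)\le0$, concavity shows that the segment from $f_+$ to $f$ contains exactly one zero of $\lambda$. This zero depends continuously on $f$, so $\mathcal W$ is a retract of $\mathcal N=\{f\in\mathcal X\times\mathcal Y\mid\lambda(f)\le0\}$.

A compact subset of $\mathcal W$ has a lower bound $f_-\in\mathcal X\times\mathcal Y$. By monotonicity, its linear contraction to $f_-$ stays in $\mathcal N$. Composing with the retraction contracts the subset within $\mathcal W$. All homotopy groups of $\mathcal W$ therefore vanish. Being triangulable, $\mathcal W$ is contractible.
\end{proof}

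\noindent\textbf{Proof of Theorem~\ref{thm:tri}:} We work with $\G^n$. By the polar decomposition, $\Psi(f,U)=(f,UZ(f)^{1/2})$ is a proper surjection $\F\times\mathrm O(n)\to\G^n$. It is injective over $\F\setminus\mathcal W$. If $r=n$, then $\Psi$ is a homeomorphism, which gives the first statement.

Let $r=n-1$. The triangulable pair $(\F,\mathcal W)$ consists of contractible spaces, so there is a strong deformation retraction $\eta_t$ of $\F$ onto $\mathcal W$. The homotopy $\Psi(f,U)\mapsto\Psi(\eta_t(f),U)$ is well defined because $\eta_t$ fixes $\mathcal W$, and continuous because $\Psi$ is a proper surjection. It retracts $\G^n$ onto its part over $\mathcal W$. There $\im Z$ is a vector bundle of rank $n-1$, which is trivial by Lemma~\ref{lem:W}. So this part is homeomorphic to $\mathcal W\times\mathrm{St}_{n-1,n}\simeq\mathrm{SO}(n)$.

Let $r\le n-2$, and put $\G_\pm=\{(f,G)\in\G^n\mid\pm\det G\ge0\}$. The map $\Psi:\F\times\mathrm{SO}(n)\to\G_+$ is a proper surjection whose fibers are the connected manifolds $\mathrm{SO}(\dim\ker Z(f))$. A proper surjection between connected, locally compact polyhedra with connected and locally path-connected fibers is onto on fundamental groups \cite{smale}. Choose $f_0$ with $\dim\ker Z(f_0)\ge2$. The group $\pi_1(\F\times\mathrm{SO}(n),(f_0,I))$ is generated by the loop of rotations of a plane in $\ker Z(f_0)$, and $\Psi$ maps this loop to a point. Hence $\G_+$ is simply connected, and so is its mirror image $\G_-$. Their intersection $\Psi(\mathcal W\times\mathrm{SO}(n))$ is path-connected by Lemma~\ref{lem:W}. Van Kampen's theorem, applied to a compatible triangulation, completes the proof. \hfill$\square$

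\section{Proofs of Theorems~\ref{thm:univ} and~\ref{thm:np}}\label{app:graph}

\subsection{A matrix pencil attached to a graph}

Fix a graph on $\{1,\dots,N\}$ with adjacency matrix $E$, and an integer $1\le\kappa\le N$. As in \cite{ms}, we use the form $x^\tr Ex$, which vanishes at $x\ge0$ exactly when the support of $x$ is an independent set.

Put $n=2N+2$, $W_1=I_N$ and $W_2=I_N-E/(2N)$, so that $\frac12I\preceq W_\nu\preceq2I$ for $\nu=1,2$. For $\theta=(\theta_0,\dots,\theta_N)\in[0,1]^{N+1}$, let $D=\diag(\theta_1,\dots,\theta_N)$. Let $Z_\nu(\theta)\in\mathbb S^{N+1}$ be the matrix of the quadratic form
\[
(s,u)\mapsto(\theta_0-2\kappa)s^2+u^\tr Du+(u-2s\mathbf 1)^\tr W_\nu^{-1}(u-2s\mathbf 1),
\]
where $\mathbf 1$ is the vector of ones. Define
\[
\hat Z(\theta)=\diag(Z_1(\theta),Z_2(\theta))=\hat Z(0)+\diag(\theta,\theta).
\]
The lower right block of $Z_\nu$ is $D+W_\nu^{-1}\succeq\frac12I$. Its Schur complement is
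\[
h_\nu(\theta)=\theta_0-2\kappa+4\,\mathbf 1^\tr(D^{-1}+W_\nu)^{-1}\mathbf 1,
\]
extended by continuity to singular $D$. Put $x_i=\theta_i/(1+\theta_i)\in[0,\frac12]$ for $1\le i\le N$, and $\Xi=\diag(x)$. A Neumann series with nonnegative terms gives
\begin{equation}\label{eq:h}
h_1=\theta_0-2\kappa+4\sum_{i=1}^Nx_i,\qquad
h_2-h_1=4\sum_{l\ge1}\frac{\mathbf 1^\tr\Xi(E\Xi)^l\mathbf 1}{(2N)^l}\ \ge\ \frac2N\,x^\tr Ex .
\end{equation}
If the support of $x$ is independent, then $\Xi E\Xi=0$ and $h_2=h_1$. Otherwise $h_2>h_1$. Hence $\{h_1=h_2=0\}$ is homeomorphic to
\[
\Delta_\kappa=\Big\{x\in[0,\tfrac12]^N\ \Big|\ x\text{ has independent support},\ 2\kappa-1\le4\sum_ix_i\le2\kappa\Big\},
\]
and we identify the two sets. This set is nonempty if and only if the graph has an independent set of size $\kappa$. The larger set $\sigma=\{h_1=0\}$ is always nonempty, and it is convex in the coordinates $(\theta_0,x)$.

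\subsection{The plant}

Let $\Lambda=\diag(1,\dots,N+1)$ and $\Omega=\left[\begin{smallmatrix}0&\Lambda\\-\Lambda&0\end{smallmatrix}\right]$, and write $\Theta=Y-I-\hat Z(0)$. For $0<\epsilon\le\frac12$, put
\[
\mathcal X_\epsilon=\{X\mid(X-I)^2\prec\epsilon^2I\},\qquad
\mathcal Y_\epsilon=\{Y\mid\Theta\Omega-\Omega\Theta\prec\epsilon(\epsilon I+\Theta-\Theta^2)\}.
\]
These sets have the form in Lemma~\ref{lem:real}, with $A_x=-I$ and $A_y=\Omega/\epsilon-\hat Z(0)-\frac32I$. We use the plant given by that lemma. The set $\mathcal U_\epsilon=\mathcal X_\epsilon\times\mathcal Y_\epsilon$ contains
\[
\mathcal U_0=\{(I,\,I+\hat Z(\theta))\mid\theta\in[0,1]^{N+1}\}.
\]
Taking $\theta\in\sigma$ shows that Assumption~\ref{as} holds and that $r\le n-1$.

\begin{lemma}\label{lem:near}
For $0<\epsilon'<\epsilon\le\frac12$, the closure of $\mathcal U_{\epsilon'}$ is a compact subset of $\mathcal U_\epsilon$. For each $(X,Y)\in\mathcal U_\epsilon$, there is $\theta\in[0,1]^{N+1}$ with
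\[
\|\Theta-\diag(\theta,\theta)\|\le(2n+1)\epsilon,\qquad\|Y-X^{-1}-\hat Z(\theta)\|\le3n\epsilon .
\]
\end{lemma}

\begin{proof}
Let $Y\in\mathcal Y_\epsilon$ and $C=\Theta\Omega-\Omega\Theta$. We have $v^\tr Cv=0$ for every eigenvector $v$ of $\Theta$. It follows that $\epsilon I+\Theta-\Theta^2\succ0$, and hence $-\epsilon I\prec\Theta\prec(1+\epsilon)I$. On the closure of $\mathcal Y_{\epsilon'}$ we therefore have $\epsilon'I+\Theta-\Theta^2\succeq0$, and so
\[
C\preceq\epsilon'(\epsilon'I+\Theta-\Theta^2)\prec\epsilon(\epsilon I+\Theta-\Theta^2).
\]
The corresponding inclusion for $\mathcal X_\epsilon$ is clear. This proves the first statement.

Next, $C\prec\epsilon I$ and $\operatorname{Tr}C=0$, so $\|C\|_F\le2n\epsilon$. The matrix $\Omega$ has the simple eigenvalues $\pm\mathrm i,\dots,\pm(N+1)\mathrm i$. Thus $\Theta\mapsto\Theta\Omega-\Omega\Theta$ is a skew-adjoint operator on $\mathbb S^n$ with eigenvalues in $\mathrm i\mathbb Z$, and its kernel is $\{\diag(\theta,\theta)\mid\theta\in\R^{N+1}\}$. So $\Theta$ is within $\|C\|_F$ of its orthogonal projection on this kernel. The diagonal entries of the projection are averages of diagonal entries of $\Theta$, and lie in $(-\epsilon,1+\epsilon)$. Clipping them to $[0,1]$ gives the first bound. The second follows from $\|X^{-1}-I\|\le2\epsilon$ and $n\ge4$.
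\end{proof}

\subsection{Proof of Theorem~\ref{thm:univ}}

We prove the statement with $\Delta_\kappa$ in place of $\Delta$, whenever $\Delta_\kappa\neq\emptyset$. This suffices, because $\Delta_1$ is the product of an interval with the complex of independent sets of the graph. The barycentric subdivision of any finite complex is of this form: take the faces as vertices, and join two faces when neither contains the other.

Fix $j\in\{0,1,2\}$ and $q=n-2+j$. On $\mathcal U_{1/2}$, define the semialgebraic function $\rho(f)=\inf\{\epsilon>0\mid f\in\mathcal U_\epsilon\}$. By Lemma~\ref{lem:near}, for $0<\epsilon<\frac12$ the set $\{\rho<\epsilon\}=\mathcal U_\epsilon$ is open and the set $\{\rho\le\epsilon\}$ is compact. So $\rho$ is continuous. The same lemma gives $\{\rho=0\}=\mathcal U_0$. Apply (S2) to the compact set of all $(X,Y,G)$ with $\rho\le\frac14$ and $G^\tr G=Y-X^{-1}$. With Proposition~\ref{prop:gram}, this shows that for all small $\epsilon$,
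\[
\K_1^q\simeq\{(\theta,G)\in[0,1]^{N+1}\times\R^{q\times n}\mid G^\tr G=\hat Z(\theta)\}.
\]
We fix one $\epsilon$ that works for all three values of $j$.

Block elimination gives $\hat Z(\theta)=T(\theta)^\tr\diag(I_{n-2},h_1,h_2)\,T(\theta)$ with $T$ continuous and invertible. Writing $GT^{-1}=\bmat{V&a&b}$ identifies the last set with
\[
\{(\theta,V,a,b)\mid V\in\mathrm{St}_{n-2,q},\ V^\tr a=V^\tr b=0,\ a^\tr b=0,\ |a|^2=h_1(\theta),\ |b|^2=h_2(\theta)\}.
\]
On this set $\theta\neq0$. By \eqref{eq:h}, both functions $t\mapsto h_\nu(t\theta)$ are strictly increasing, and $h_1(0)<0$. Move $\theta$ linearly to the unique point $t\theta\in\sigma$, and rescale $a$ and $b$ to keep the length constraints. The scaling factors are at most one, so this deformation is continuous also where $a$ or $b$ vanishes. It retracts the set onto
\[
\{(\theta,V,b)\mid\theta\in\sigma,\ V\in\mathrm{St}_{n-2,q},\ V^\tr b=0,\ |b|^2=h_2(\theta)\}.
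\]
This is a fiber bundle over $\mathrm{St}_{n-2,q}$ with fiber $\{(\theta,b)\in\sigma\times\R^j\mid|b|^2=h_2(\theta)\}$. Any point of $\Delta_\kappa$, together with $b=0$, gives a section.

For $j=0$, the bundle is the product $\mathrm O(n-2)\times\Delta_\kappa$. For $j\ge1$, the fiber is the pushout of
\[
\sigma\times S^{j-1}\longleftarrow\Delta_\kappa\times S^{j-1}\longrightarrow\Delta_\kappa .
\]
The left map is the inclusion of a subcomplex, and $\sigma$ is contractible. The fiber is therefore homotopy equivalent to the join $S^{j-1}*\Delta_\kappa=\Sigma^j\Delta_\kappa$. Finally, the section splits the long exact homotopy sequence of the bundle, which gives the formula for $\pi_i$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:np}}

We reduce from the NP-complete problem of deciding whether a graph has an independent set of size $\kappa$. Take $\epsilon=10^{-3}n^{-5}$. The plant is then computable in polynomial time. Since $r\le n-1$ and $n\ge4$, Theorem~\ref{thm:tri} shows that $\K_1^n$ is path-connected, and that it is simply connected if and only if $r\le n-2$. It remains to prove that $r\le n-2$ if and only if the independent set exists.

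If it exists, any $\theta\in\Delta_\kappa$ gives a point of $\F$ with $\rank Z=n-2$.

Conversely, suppose that $\rank Z(f)\le n-2$ for some $f\in\F$. Take $\theta$ from Lemma~\ref{lem:near}, and put $\delta=3n\epsilon\le\frac14$. By Weyl's inequality, $\hat Z(\theta)$ has two eigenvalues in $[-\delta,\delta]$. By interlacing, each $Z_\nu(\theta)$ has at most one eigenvalue below $\frac12$. So each of the two blocks has an eigenvalue in $[-\delta,\delta]$. If $h_\nu\ne0$, then
\[
Z_\nu^{-1}=\diag\big(0,(D+W_\nu^{-1})^{-1}\big)+\frac{vv^\tr}{h_\nu},\qquad
v=\bmat{1\\2(D+W_\nu^{-1})^{-1}W_\nu^{-1}\mathbf 1},
\]
and $|v|^2\le1+64N\le32n$. Hence $1/\delta\le2+32n/|h_\nu|$. In all cases,
\[
|h_\nu|\le\tau:=64n\delta=0.192\,n^{-3}<\frac1{32N^3}.
\]
By \eqref{eq:h}, $x^\tr Ex\le N\tau<1/(32N^2)$. The set $\mathcal I=\{i\mid x_i>1/(8N)\}$ is therefore independent, since an edge within it would contribute more than $1/(32N^2)$. The bound on $h_1$ gives
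\[
2\kappa-1-\tau\le4\sum_ix_i\le2|\mathcal I|+\tfrac12 .
\]
Thus $|\mathcal I|>\kappa-1$, and the graph has an independent set of size $\kappa$. \hfill$\square$

\end{document}
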